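# On the Total Privacy Leakage of Federated Learning: A Superlinear Lower Bound for Many Users and Non-Convex Sample Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the total privacy leakage of federated learning can be reduced under the assumptions of the convergence theorem of Tavangaran et al. There, the global loss is smooth and strongly convex, but the sample losses need not be convex. We study the favorable case in which every sample gradient is at most a constant times the global gradient in norm. Leakage is measured in zero-concentrated differential privacy against an observer of all uplink messages. Let the model have large dimension $d$, and let between $d^{5/4}$ and $d^2$ users hold $K$ samples each. We construct instances, with condition number polynomial in $d$, on which reaching a constant optimality gap costs total leakage $\Omega(d^{5/4}/(K^2\log^{3/2}d))$. This holds for every interactive protocol that sends at most $2^{d/50}$ uplink bits, whatever its scheduler, noise, and local computation. If the sample losses are also convex, leakage $O(d\log d/K^2)$ suffices for the same parameters.

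## I. Introduction

In Federated Learning (FL), users train a common model by sending repeated updates to their base stations. With Differential Privacy (DP), each update adds to the leakage of its sender. An ill-conditioned loss needs many gradient steps, so gradient methods pay for ill-conditioning in privacy.

Tavangaran, Chen, Yang, da Silva, and Poor [1] measure this cost by the *total privacy leakage*, which is the sum of the users' privacy parameters. They reduce it by optimizing the schedule and the noise powers. Their convergence theorem assumes a smooth, strongly convex global loss $f$ and a growth condition $\|\nabla l\|^2\le\xi_1+\xi_2\|\nabla f\|^2$ on each sample loss $l$. It does not assume that $l$ is convex.

The most promising case is $\xi_1=0$ with constant $\xi_2$, where all sample gradients vanish at the optimum. Here, gradient perturbation leaks an amount linear in $d$ and polynomial in the condition number $\kappa$. One might hope to make the dependence on $\kappa$ logarithmic, since a user knows its entire loss and may precondition it or minimize it locally.

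Earlier lower bounds do not decide this question. The standard bounds for private learning [3]–[5] use samples whose gradients disagree at the optimum. For losses with a common minimizer, Asi et al. [6] prove a bound that is linear in $d$. The bounds of Dagan and Feldman [7] require non-interactive protocols. Lower bounds for private oracles [8], limited memory [9], and sums of non-convex functions [10] count oracle calls, so they do not constrain users with full access to their losses. To our knowledge, no leakage bound of order $d^{1+c}$ with $c>0$ was known for $\xi_1=0$, constant $\xi_2$, and polynomial $\kappa$.

In this paper, we prove such a bound for systems with many users and at most $2^{d/50}$ uplink bits (Theorem 1). We also show that a logarithmic dependence on $\kappa$ is achievable when the sample losses are convex (Theorem 2). Convexity of the samples therefore changes the necessary leakage by a polynomial factor, even though the global loss is strongly convex in both cases.

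The main step is a simulation lemma. We mask a secret matrix so that each product of this matrix with a vector costs leakage of order $d/K^2$. We then design losses whose minimization needs nearly $d^{1/4}$ such products.

Several ingredients come from earlier work. We adapt Nemirovski's function [11], which is also combined with a hidden subspace in [8], [9]. The masking is inspired by the hardness of parities under local privacy [12], and its analysis uses dissociated sets as in [13]. The query bound uses the density-restoring method of [14], applied to pointer chasing in [15].

*Notation:* $\|\cdot\|$ is the Euclidean or operator norm, $[m]=\{1,\dots,m\}$, and $(s)_+=\max\{s,0\}$. We write $\log$ for the binary logarithm and measure divergences in nats. The letters $c,C$ denote positive absolute constants that may change between occurrences. Asymptotic notation refers to $d\to\infty$.

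## II. System Model

### A. Differential Privacy Model

**Definition 1.** A mechanism $\mathfrak M$ is $\rho$-zero-concentrated differentially private ($\rho$-zCDP) if
$$\mathrm D_\alpha(\mathfrak M(X)\,\|\,\mathfrak M(X'))\le\rho\alpha$$
for all $\alpha>1$ and all databases $X,X'$ that differ in one sample. Here $\mathrm D_\alpha$ is the Rényi divergence.

We use three facts from [2].

- Changing $K$ samples gives the same inequality with $K^2\rho$ in place of $\rho$. In particular, the Kullback–Leibler (KL) divergence is then at most $K^2\rho$.
- Adding $\mathcal N(0,\sigma^2I)$ to a query of sensitivity $\Delta$ gives $\Delta^2/(2\sigma^2)$-zCDP.
- Privacy parameters add under adaptive composition and are preserved by post-processing.

### B. Federated Learning Model

There are $U$ users, divided among the cells in any way. User $i$ holds a database $X_i=(\omega_{i,1},\dots,\omega_{i,K})$. The global loss is
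$$f(w)=\frac1{UK}\sum_{i=1}^U\sum_{k=1}^K l(w,\omega_{i,k}),\qquad w\in\mathbb R^d .$$

A *protocol* draws a public random seed and then proceeds one uplink bit at a time. The seed and the earlier bits determine who sends next. The sender may use these, its database, and its private randomness in any way. The *transcript* consists of the seed and all bits, and the output $\hat w$ is a function of it. Downlink communication and computation are free.

**Definition 2.** User $i$ has leakage $\rho_i$ if the transcript is $\rho_i$-zCDP as a function of $X_i$, for all fixed databases of the other users. The total leakage is $\rho_{\rm tot}=\sum_i\rho_i$.

This model covers digital implementations of the scheme in [1], with any schedule and any noise powers. Unscheduled users have $\rho_i=0$. Interference and limited resource blocks only restrict the choice of protocol. As in [1], individual messages are visible, so secure aggregation is not covered.

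## III. Privacy Leakage Analysis

Privacy is required for all databases. Accuracy is required only under the following assumptions.

**Assumption 1.** The function $f$ is twice continuously differentiable, and $\mu I\preceq\nabla^2f\preceq LI$ on $\mathbb R^d$. We write $w^*$ for its minimizer and $\kappa=L/\mu$.

**Assumption 2.** Every training sample satisfies $\|\nabla l(w,\omega_{i,k})\|^2\le\xi_2\|\nabla f(w)\|^2$ for all $w$.

**Assumption 3.** The initial gap satisfies $f(0)-f(w^*)\le2$.

The first two are the hypotheses of [1, Theorem 1] with $\xi_1=0$, so a lower bound for them applies to every $\xi_1\ge0$. The third fixes the scale.

**Theorem 1.** There are absolute constants $c,C,\xi_2$ with the following property. For every sufficiently large $d$, there are a smooth loss $l$ and parameters $\mu,L$ with $\kappa\le d^C$ such that the following holds for all $K\ge1$ and $8\le U\le d^2$.

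Suppose that a protocol sends at most $2^{d/50}$ uplink bits. Suppose also that, whenever Assumptions 1–3 hold, it achieves $f(\hat w)-f(w^*)\le1/2$ with probability at least $1/2$. Then
$$K^2\rho_{\rm tot}\ \ge\ \min\Big\{\frac U2,\ \frac{c\,d^{5/4}}{\log^{3/2}d}\Big\}.$$

*Proof.* See Appendix E. ∎

For $U\ge d^{5/4}$, the second term is the minimum. Hence these assumptions admit no guarantee of the form $K^2\rho_{\rm tot}\le d\cdot\operatorname{polylog}(d\kappa)$, or even $d\kappa^{o(1)}$. The theorem also bounds the number of users: if $K=1$ and every $\rho_i\le1/4$, then $\Omega(d^{5/4}/\log^{3/2}d)$ users are necessary.

The result is asymptotic. Our proof gives $C=137$, which we have not tried to optimize.

## IV. Learning with Masked Constraints

In this section, we construct the hard instances and state four lemmas, which are proved in the Appendix. Fix a prime $q\in(d^{32},2d^{32})$ and a small constant $c_0>0$. Set
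$$m=\Big\lfloor \frac{c_0d^{1/4}}{\sqrt{\log d}}\Big\rfloor,\quad \tau=\frac1{8m},\quad \ell=\lceil\log(2d^6)\rceil,\quad t=\lfloor m/\ell\rfloor-2,$$
$$r_0=\lceil8000\,\tau^{-2}\log d\rceil,\quad b=\lceil r_0\log q\rceil,\quad W=2(t+1)b,$$
$$N=mW,\quad r=mr_0,\quad n=d-N-r.$$
Then $N\log d=O(m^4\log^2d)$ and $tr\log d=O(m^4\log d)$. For small $c_0$ and large $d$, we therefore have
$$n\ge \frac d2,\qquad tr\log(2n+1)\le \frac n2,\qquad d^{12N}q^N\le2^{n/32},\qquad tn\ge \frac{c\,d^{5/4}}{\log^{3/2}d}.\tag{1}$$

### A. A Hidden Path

Consider $m$ layers of $W$ nodes. A *secret* $\theta=(\theta_1,\dots,\theta_m)$ consists of tables $\theta_j:[W]\to[d^6]$ that give each node a label. There are $d^{6N}$ secrets. A public map $\Gamma$ from strings of labels to $[W]$ defines the path
$$v_j=\Gamma(\lambda_1,\dots,\lambda_{j-1}),\qquad \lambda_j=\theta_j(v_j),\qquad j\in[m].$$

Write $x\in\mathbb R^N$ as $(x^1,\dots,x^m)$ with $x^j\in\mathbb R^W$. Let $\nu(x)$ be the $\ell_1$ distance from $x$ to the set $\{x\ge0:\|x^j\|_1\le1\text{ for all }j\}$. Define
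$$h_\theta(x)=\max\Big\{\frac{4\nu(x)}\tau,\ \max_{j\in[m]}\big[1-x^j_{v_j}-(j-1)\tau\big]\Big\}.\tag{2}$$
This function is convex, non-negative, and $d$-Lipschitz. It equals $1$ at the origin and $0$ at the indicator vector $x_\theta$ of the path.

Fix public vectors $\mathbf c(v,\lambda)\in\{\pm1\}^{r_0}$, for $(v,\lambda)\in[W]\times[d^6]$, whose pairwise inner products have modulus at most $\tau r_0/16$. They exist by Hoeffding's inequality, since $2d^{14}\exp(-r_0\tau^2/512)<1$. Let $S_\theta$ be the $r\times N$ block-diagonal matrix whose $j$-th block has the columns $\mathbf c(v,\theta_j(v))$, $v\in[W]$.

**Lemma 1.** For all $\theta,\theta',x$, we have $|h_\theta(x)-h_{\theta'}(x)|\le2$. If $\|S_\theta x-S_{\theta'}x\|<4$, then $h_\theta(x)=h_{\theta'}(x)$.

Thus one approximate product determines the value of $h_\theta$ exactly. Finding the path takes many products. A *query algorithm* adaptively chooses at most $t$ vectors $x\in\mathbb Z_q^N$ and receives $S_\theta x\bmod q$ for each.

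**Lemma 2.** The map $\Gamma$ can be chosen so that the following holds for uniformly random $\theta$. If a query algorithm outputs eight nodes per layer, these include the whole path with probability $o(1)$.

### B. The Losses and the Databases

Write $w=(x,y,z)\in\mathbb R^N\times\mathbb R^n\times\mathbb R^r$, and set
$$a=d^{-31},\quad \varepsilon=a/\sqrt n,\quad \delta=d^{-64},\quad\gamma=d^{-65},\quad M=d^{135}.$$
The function
$$H_0(x,\zeta)=\min_{\theta'}\big[h_{\theta'}(x)+(\|\zeta-S_{\theta'}x\|-1)_+\big]$$
is public, because the minimum ranges over all secrets. Let $\bar H_0$ be its convolution, in each coordinate, with a fixed smooth even density rescaled to $[-d^{-3},d^{-3}]$. Put
$$H(w)=\bar H_0(x,z/\varepsilon)+\frac{\|x\|^2}{20m}.$$

Fix a smooth convex $\psi_0$ that vanishes on $(-\infty,1]$ and has slope $1$ on $[2,\infty)$. Let $\psi(s)=\delta\psi_0(s/\delta)$. A sample is a matrix $G\in\mathbb R^{n\times d}$, and its loss is
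$$l(w,G)=H(w)+M\Big[\|Gw\|^2+\psi\big(\|Gw\|^2+\gamma\|x\|^2\big)\Big].\tag{3}$$

Draw $\theta$ uniformly. Draw an independent $n\times N$ matrix $A$ with independent uniform integer entries in $[-d^{30},d^{30}]$. Each user holds $K$ copies of one sample, according to one of three roles.

- There are $\lfloor U/4\rfloor$ *key users*. Their sample is given by $Gw=y-aAx$.
- There are $\lfloor U/4\rfloor$ *masked users*. Each has its own independent $r\times n$ matrix $R$, whose entries are independent differences of two fair bits. Its sample, padded with zero rows, is given by
$$Gw=z+Ry/\sqrt n-\varepsilon Zx,\qquad Z=RA+S_\theta .$$
- The remaining users have $G=0$. We call this the *null database*.

Together, the penalties enforce $z=\varepsilon S_\theta x$, where $H_0$ reduces to $h_\theta$. Without privacy, one key user and one masked user could recover $\theta$.

**Lemma 3.** With probability $1-o(1)$, both of the following hold.

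1. Assumptions 1–3 are satisfied with $\mu=1/d$, $L=d^{136}$, and an absolute constant $\xi_2$.
2. Whenever $f(w)-f(w^*)\le1/2$, each $v_j$ indexes one of the eight largest entries of $x^j$.

### C. From Protocols to Queries

**Lemma 4.** Let $U\le d^2$, and let a protocol send at most $2^{d/50}$ bits. Suppose that $K^2\rho_{\rm tot}\le tn/100$ and that every masked user has $K^2\rho_i\le1$. Let $\Pi$ be its transcript on the databases above. Then there is a query algorithm, which either aborts or outputs a transcript $\hat\Pi$, such that
$$\Pr\big((\theta,\hat\Pi)\in\mathcal E\big)\ge\Pr\big((\theta,\Pi)\in\mathcal E\big)-1/4$$
for every event $\mathcal E$.

## V. Algorithm Design for Convex Losses

We now assume that every $l(\cdot,\omega)$ is convex and differentiable, with set of minimizers $\mathcal C_\omega$. Let $u(w,\omega)$ be the unit vector pointing to $w$ from its projection onto $\mathcal C_\omega$. Set it to zero if $w\in\mathcal C_\omega$ or $\mathcal C_\omega$ is empty. The algorithm below combines the projection view of local training [17] with geometrically decreasing steps [16].

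> **Algorithm 1** Private FL with local projections
>
> 1. Set $w_0=0$ and $D_k=2\mu^{-1/2}\big(1-1/(36\xi_2)\big)^{k/2}$.
> 2. For $k=0,\dots,T-1$:
>    - Each user averages $u(w_k,\omega)$ over its samples and adds $\mathcal N(0,(U/d)I)$.
>    - It truncates each entry to $[-2\sqrt U,2\sqrt U]$, rounds it to the nearest multiple of $1/(4\sqrt{\xi_2d})$, and sends the result.
>    - The server averages the messages into $g_k$ and sets $w_{k+1}=w_k-D_kg_k/(18\sqrt{\xi_2})$.
> 3. Output $w_T$.

**Theorem 2.** Let $0<\eta<1$ and $T=\lceil36\xi_2\ln(2\kappa/\eta)\rceil$. Algorithm 1 has $K^2\rho_{\rm tot}\le2dT$. For convex sample losses under Assumptions 1–3, it achieves $f(w_T)-f(w^*)\le\eta$ with probability at least $1-4TUd\,e^{-d/(32\xi_2)}$.

*Proof.* See Appendix F. ∎

For the parameters of Theorem 1 and $\eta=1/2$, this gives $K^2\rho_{\rm tot}=O(d\log d)$, with polynomially many bits and success probability $1-o(1)$.

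## VI. Conclusion

For between $d^{5/4}$ and $d^2$ users and polynomial condition number, the assumptions of [1] allow instances that need total leakage nearly $d^{5/4}/K^2$. This holds with $\xi_1=0$ and constant $\xi_2$, for every protocol with visible messages and at most $2^{d/50}$ uplink bits. With convex sample losses, leakage nearly $d/K^2$ suffices. We do not know whether the exponent $5/4$ is optimal, or whether the separation persists with only a few users.

## Appendix

### A. Proof of Lemma 1

The $j$-th bracket in (2) is at most $1+\nu(x)-(j-1)\tau$. If $\nu(x)\ge\tau/2$, both functions therefore equal $4\nu(x)/\tau$. Otherwise, both lie in $[0,2]$, and $\|x^j\|_1\le2$ for all $j$.

If the two paths have the same labels, the functions coincide. If not, let $j$ be the first layer where the labels differ. The first $j$ brackets of the two functions are then the same.

If $x^j_{v_j}\le\tau/2$, the $j$-th bracket is at least $1+\tau/2-j\tau$. It dominates all later brackets of both functions, so the values agree.

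If $x^j_{v_j}>\tau/2$, take the inner product of $\mathbf c(v_j,\lambda_j)$ with the $j$-th block of $S_\theta x-S_{\theta'}x$. It is at least
$$r_0\big(x^j_{v_j}-2\cdot\tfrac{\tau}{16}\|x^j\|_1\big)\ge r_0\tau/4 .$$
Hence $\|S_\theta x-S_{\theta'}x\|\ge\sqrt{r_0}\,\tau/4\ge4$. ∎

### B. Proof of Lemma 2

*Choice of $\Gamma$.* Fix $j\le m-\ell$ and labels $\lambda_1,\dots,\lambda_{j-1}$. For $j<i\le j+\ell$, fix tables $\theta_i$ and sets $F_i\subseteq[W]$ of size at most $W/2$. Call a value of $\lambda_j$ *fast* if the resulting path has $v_i\in F_i$ for all these $i$.

For uniformly random $\Gamma$, different values are fast independently, each with probability at most $2^{-\ell}$. The probability of at least $d^2$ fast values is at most $(d^62^{-\ell})^{d^2}\le2^{-d^2}$. There are at most $md^{6m}(2d^6)^{\ell W}=2^{O(d)}$ choices of the fixed objects. We can therefore fix $\Gamma$ so that there are always fewer than $d^2$ fast values.

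*Revealing extra information.* We may assume that the algorithm is deterministic. Add a round $t+1$ that reveals the labels of its output nodes. In each round, the answer from layer $j$ is a function of $\theta_j$ and the past, with at most $2^b$ values.

For the analysis, maintain sets $F_j$ of *fixed* nodes, initially empty. After each round, repeat the following in each layer for as long as possible. Take the first pair $(v,\lambda)$ with $v\notin F_j$ for which $\theta_j(v)=\lambda$ has conditional probability $p\ge d^{-3}$. Reveal whether this event holds, and if it does, add $v$ to $F_j$.

This terminates, since each step enlarges $F_j$ or excludes a table. Given everything revealed, the tables remain independent, and $\theta_j$ is uniform on some set $\Sigma_j$. Consider
$$\Psi_j=2^{|F_j|}\big(d^{6(W-|F_j|)}/|\Sigma_j|\big)^{1/2}\ \ge\ 2^{|F_j|},$$
which starts at $1$. An answer with outcome probabilities $p_k$ multiplies $\Psi_j$ in expectation by $\sum_k\sqrt{p_k}\le2^{b/2}$. An extra step multiplies it in expectation by at most $2pd^{-3/2}+\sqrt{1-p}\le1$.

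Thus $\mathbb E\,2^{|F_j|}\le2^{(t+1)b/2}=2^{W/4}$ at the end. Except with probability $m2^{-W/4}$, all sets $F_j$ have size at most $W/2$ throughout.

*Progress along the path.* Let the *frontier* be the first $j$ with $v_j\notin F_j$. At the start of a round, the frontier $j$ and the earlier labels are known. Each value of $\lambda_j$ has probability below $d^{-3}$.

Given the past, the later tables and their updated sets $F_i$ are independent of $\lambda_j$. So the probability that these sets have size at most $W/2$ and the frontier passes $j+\ell$ is at most $d^2\cdot d^{-3}$.

With probability at least $1-(t+1)/d-m2^{-W/4}$, the final frontier is therefore at most $1+(t+1)\ell\le m$. If the output included the whole path, every $v_j$ would be fixed after the last round. ∎

### C. Proof of Lemma 3

A matrix with $r\le n$ rows, $n$ columns, and independent centered entries bounded by $1$ has norm at most $C\sqrt n$ with probability at least $1-2e^{-n}$ [18, Theorem 4.4.5]. We assume this bound for all masked users.

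Put $e_1=y-aAx$, $e_2=z-\varepsilon S_\theta x$, and $E(w)^2=\|e_1\|^2+\|e_2\|^2$. Since $\|aA\|\le 1$ and $\|\varepsilon S_\theta\|\le1$,
$$\|w\|^2\le C\big(\|x\|^2+E(w)^2\big),\qquad E(w)\le C\|w\|.\tag{4}$$
Key users have $G_iw=e_1$, and masked users have $G_iw=e_2+Re_1/\sqrt n$. Pair each key user with a masked user. There are at least $U/8$ pairs. For every user $i$ and every pair $(i,i')$, respectively,
$$\|G_iw\|\le CE(w),\qquad \|G_iw\|^2+\|G_{i'}w\|^2\ge cE(w)^2.\tag{5}$$

*The public term.* Suppose that $\|\zeta-S_\theta x\|\le1$. By Lemma 1, any $\theta'$ with $h_{\theta'}(x)\ne h_\theta(x)$ has $\|\zeta-S_{\theta'}x\|\ge3$. Its term in $H_0$ is then at least $h_{\theta'}(x)+2\ge h_\theta(x)$. Hence $H_0(x,\zeta)=h_\theta(x)$.

Call the open set $\{\|e_2\|<\varepsilon/2\}$ the *tube*. The convolution moves $\zeta-S_\theta x$ by less than $1/2$. In the tube, we therefore have
$$H(w)=\bar h_\theta(x)+\|x\|^2/(20m),\tag{6}$$
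where the smoothed function $\bar h_\theta$ is convex and $h_\theta\le\bar h_\theta\le h_\theta+1/d$.

The function $H_0$ is $3d$-Lipschitz, and $1$-Lipschitz in $\zeta$. Each second partial derivative of $\bar H_0$ is thus $O(d^4)$. Since $\varepsilon^{-2}\le d^{63}$, we have everywhere
$$H\ge0,\qquad \|\nabla_zH\|\le1/\varepsilon,\qquad\|\nabla^2H\|\le d^{69}.$$

*Assumption 1.* Let $B_i(w)=\|G_iw\|^2+\gamma\|x\|^2$. The second derivative of the bracket in (3) in a direction $w'=(x',y',z')$ is
$$2\|G_iw'\|^2+2\psi'(B_i(w))B_i(w')+\psi''(B_i(w))\langle\nabla B_i(w),w'\rangle^2 .$$
All three terms are non-negative. We have $\psi''\le C/\delta$, and $\psi''$ vanishes beyond $2\delta$. Also, $\langle\nabla B_i(w),w'\rangle^2\le4B_i(w)B_i(w')$. So the sum is at most $C\|w'\|^2$, which gives $\nabla^2f\preceq d^{136}I$.

In the tube, (4)–(6) bound the second derivative of $f$ from below by
$$\|x'\|^2/(10m)+cME(w')^2\ge\|w'\|^2/d .$$
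Outside the tube, one user in each pair has $\|G_iw\|^2\ge c\varepsilon^2\ge2\delta$, and so $\psi'(B_i(w))=1$. The second derivative is then at least
$$cM\big(\gamma\|x'\|^2+E(w')^2\big)-d^{69}\|w'\|^2\ge\|w'\|^2 .$$

*Assumption 2.* We have
$$\frac{\nabla l(w,G_i)-\nabla l(w,0)}{2M}=\big(1+\psi'(B_i(w))\big)G_i^\top G_iw+\gamma\big[\psi'(B_i(w))-\psi'(\gamma\|x\|^2)\big](x,0,0).$$
The last term vanishes if $\gamma\|x\|^2\ge2\delta$. Otherwise, its norm is at most
$$C\sqrt{\gamma\delta}\,\min\{1,\|G_iw\|^2/\delta\}\le C\|G_iw\|.$$
By (5) and averaging over the users,
$$\|\nabla l(w,G_i)-\nabla f(w)\|\le CME(w).\tag{7}$$

Now take $w'=(0,e_1,e_2)$, so that $\|w'\|=E(w)$ and $G_iw'=G_iw$ for every user. The quantity $\langle\nabla H(w),w'\rangle$ is zero in the tube. Outside it, this quantity is at least $-\|e_2\|/\varepsilon\ge-2E(w)^2/\varepsilon^2$. Therefore
$$\langle\nabla f(w),w'\rangle\ge\frac{2M}U\sum_i\|G_iw\|^2-\frac{2E(w)^2}{\varepsilon^2}\ge cME(w)^2 .$$
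Hence $\|\nabla f(w)\|\ge cME(w)$. Together with (7), this proves Assumption 2 with an absolute constant.

*Assumption 3 and the path.* We have $f\ge0$ and $f(0)\le1+1/d$, which gives Assumption 3. All penalties vanish at $(x_\theta,aAx_\theta,\varepsilon S_\theta x_\theta)$, so $f(w^*)\le1/d+1/20\le0.1$.

Outside the tube, $f\ge cM\varepsilon^2>1$. A point with gap at most $1/2$ thus lies in the tube and has $h_\theta(x)\le0.6$. By (2), it satisfies $\|x^j\|_1\le2$ and $x^j_{v_j}\ge0.4-1/8>1/4$. Fewer than eight entries of $x^j$ can exceed $1/4$. ∎

### D. Proof of Lemma 4

We first study averages of bounded functions of a masked sample, and then apply the results to likelihood ratios.

*Definitions.* A *statistic* is a function $g(R,Z)\in[0,1]$, where $Z$ is read modulo $q$. This loses no information, since the entries of $RA+S_\theta$ have modulus below $q/2$. Put
$$\bar g(A,\theta)=\mathbb E_R\,g(R,RA+S_\theta).$$

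Let $\mathcal R$ be an auxiliary list of $d^{23}$ independent copies of $R$, independent of everything else. A *test* for $g$ is a tuple $(g,\theta,\theta',j,R)$ with $j\in[r]$ and $R\in\mathcal R$.

Let $S^{(j)}$ consist of the first $j$ rows of $S_{\theta'}$ and the remaining rows of $S_\theta$. In the pair $(R,RA+S^{(j)})$, replace the $j$-th rows by $u$ and $uA+s$, where $u$ is a fresh row with the law of a row of $R$. Let $\varphi(s)$, for $s\in\mathbb Z_q^N$, be the average over $u$ of $g$ at the resulting pair.

Write $e_q(k)=\exp(2\pi\mathrm ik/q)$. Expanding $g$ in its $j$-th row of $Z$ gives
$$\varphi(s)=\sum_{x\in\mathbb Z_q^N}\hat\varphi(x)e_q(sx),\qquad \hat\varphi(x)=\mathbb E_u\big[\hat g(x;u,RA)\,e_q(uAx)\big],\tag{8}$$
where $|\hat g|\le1$. For a fixed test, $\hat g$ depends on $A$ only through $RA$.

Call $x$ *heavy* for $g$ at $A$ if $|\hat\varphi(x)|>2^{-n/16}$ for some test for $g$. Let $|x|_q=\max_k\operatorname{dist}(x_k/q,\mathbb Z)$. A list of vectors $x_1,\dots,x_k$ is *dissociated* if $|\sum_i\sigma_ix_i|_q>d^{-12}$ for every non-zero $\sigma\in\{0,\pm1\}^k$. It *covers* $x$ if $|x-\sum_i\sigma_ix_i|_q\le d^{-12}$ for some $\sigma\in\{0,\pm1\}^k$. A vector that cannot be appended to a dissociated list is covered by it.

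**Claim 1.** Fix $\mathcal R$ and at most $3d^22^{d/50}$ statistics. The probability over $A$ that their heavy vectors contain a dissociated list of length $t$ is at most $2^{-tn/8}$.

*Proof.* Fix $t$ tests, with matrices $R_1,\dots,R_t$, and a dissociated list $x_1,\dots,x_t$. We find randomness in $A$ that leaves every $R_iA$ unchanged.

Stack the $R_i$ into a $tr\times n$ matrix. Choose a maximal set $I\subseteq[n]$ of columns whose subset sums are distinct. Then $2^{|I|}\le(2n+1)^{tr}$, so $|I|\le n/2$ by (1). By maximality, for each $k\notin I$ there is a kernel vector $\eta_k\in\{0,\pm1\}^n$, supported on $I\cup\{k\}$, whose $k$-th entry is $1$. Let
$$A'=A^++\sum_{k\notin I}\eta_k\beta_k .$$
Here $A^+$ has independent uniform integer entries of modulus at most $d^{30}+nd^{25}$. The rows $\beta_k\in\mathbb Z^N$ have independent $\mathrm{Bin}(d^{25},1/2)$ entries.

The matrix $A'$ takes each possible value of $A$ with probability
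$$(2d^{30}+2nd^{25}+1)^{-nN}\ge\tfrac12(2d^{30}+1)^{-nN}.$$
So the expectation of a non-negative function of $A$ is at most twice its expectation at $A'$.

Condition on $A^+$, which fixes every $R_iA'$. Expand $\prod_i|\hat\varphi_i(x_i)|^2$ by (8), using independent rows $u_i,u_i'$, and average over the $\beta_k$ first. This gives
$$\mathbb E_A\prod_{i=1}^t|\hat\varphi_i(x_i)|^2\le2\,\mathbb E_{u,u'}\prod_{k\notin I}\big|\mathbb E_{\beta_k}e_q(\beta_k\chi_k)\big|,\qquad \chi_k=\sum_i\big((u_i-u_i')\eta_k\big)x_i .\tag{9}$$

Each entry of $u_i$ is a difference of two bits. Condition on all bits except the first bit of each entry $u_{i,k}$ with $k\notin I$. The $\chi_k$ are then independent, and each is a constant plus a uniform subset sum of the $x_i$.

By dissociation, at most one of the $2^t$ subsets gives $|\chi_k|_q\le d^{-12}/2$. For every other subset, the $k$-th factor is at most $\cos(\pi d^{-12}/2)^{d^{25}}\le e^{-d}\le2^{-t}$. Thus (9) is at most $2\cdot2^{-(t-1)n/2}$.

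By Markov's inequality, all $t$ coefficients exceed $2^{-n/16}$ in modulus with probability at most
$$2\cdot2^{tn/8}\,2^{-(t-1)n/2}\le2^{-tn/4}.$$
By (1), the number of pairs of a test and a vector is at most $3d^22^{d/50}\cdot d^{12N}rd^{23}\cdot q^N\le2^{n/8}$. A union bound over $t$ such pairs proves the claim. ∎

Let $s_j,s_j'$ be the $j$-th rows of $S_\theta,S_{\theta'}$. Call $\mathcal R$ *accurate* for $(g,A)$ if, for all $\theta,\theta',j$, the average of $\varphi(s_j')-\varphi(s_j)$ over $R\in\mathcal R$ is within $d^{-11}$ of its mean over a fresh $R$.

**Claim 2.** Suppose that $\mathcal R$ is accurate for $(g,A)$ and that $x_1,\dots,x_k$ cover every vector that is heavy for $g$ at $A$. If $S_\theta x_i\equiv S_{\theta'}x_i\pmod q$ for all $i$, then
$$|\bar g(A,\theta)-\bar g(A,\theta')|\le41d^{-10}.$$

*Proof.* Fix a test with these $g,\theta,\theta'$, and put $\Delta=s_j'-s_j$. Then $\Delta x_i\equiv0$ and $\|\Delta\|_1\le2d$. For each heavy $x$, the number $\Delta x/q$ is therefore within $2d^{-11}$ of an integer.

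The other vectors contribute at most $q^N2^{-n/16}\le2^{-n/32}$ to (8). So there is a finite exponential sum $p$ on $\mathbb R$, with frequencies of modulus at most $2d^{-11}$, such that
$$|p(k')-\varphi(s_j+k'\Delta)|\le2^{-n/32}\quad\text{for all }k'\in\mathbb Z .$$
Bernstein's inequality for such sums gives $\sup|p'|\le4\pi d^{-11}\sup|p|$. Since $|p|\le2$ on the integers, it follows that $\sup|p|\le3$. Hence $|\varphi(s_j')-\varphi(s_j)|\le40d^{-11}$.

By accuracy, replacing $S^{(j-1)}$ by $S^{(j)}$ changes the mean of $g$ by at most $41d^{-11}$. Summing over the $r\le d$ rows proves the claim. ∎

*Likelihood ratios.* Pad the protocol to a fixed length. For a given seed, the probability of a history $\pi$ of bits factors as $\prod_ip_i(\pi|X_i)$, because the users have independent private randomness.

Only finitely many databases occur in our construction. By privacy, for almost every seed they all have the same possible histories. On those histories, put
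$$\Lambda_i(\pi|X)=p_i(\pi|X)/p_i(\pi|\mathrm{null}).$$
Whatever the other databases are, this is the likelihood ratio between giving user $i$ the database $X$ and giving it the null database. This has two consequences.

First, $\mathbb E\ln\Lambda_i\le K^2\rho_i$ for any fixed databases. Summing over $i$ gives
$$\mathrm{KL}(\text{transcript}\,\|\,\text{transcript on all null databases})\le K^2\rho_{\rm tot}.\tag{10}$$

Second, let $i$ be a masked user. When it is given the null database, $\Lambda_i$ is a martingale whose second moment is at most $e^2$, by the bound on $\mathrm D_2$. Stop this martingale when it first exceeds $d^3$ and change measure. In the actual run, $\Lambda_i$ then ever exceeds $d^3$ with probability at most $e^2d^{-3}$.

For a masked user, let $g_{i,\pi}(R,Z)$ equal $d^{-3}\Lambda_i(\pi|X)$ for the corresponding database $X$, provided that $\Lambda_i\le d^3$ at all prefixes of $\pi$, including $\pi$ itself. In all other cases, including impossible histories and pairs $(R,Z)$ that never occur, set it to zero. For fixed $A$, define
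$$\Phi_i(\pi,\theta)=d^3\,\bar g_{i,\pi}(A,\theta),\qquad P_\theta(\pi)=\prod_{i\text{ masked}}p_i(\pi|\mathrm{null})\,\Phi_i(\pi,\theta)\prod_{i\text{ not masked}}p_i(\pi|X_i).$$
Given the seed, $A$, and $\theta$, the number $P_\theta(\pi)$ is the probability that $\pi$ occurs and no masked user's ratio has exceeded $d^3$. In particular, $P_\theta(\pi0)+P_\theta(\pi1)\le P_\theta(\pi)$. On average, this truncation removes mass at most $Ue^2d^{-3}=o(1)$. Only the factors $\Phi_i$ depend on $\theta$.

*The query algorithm.* The algorithm draws the seed, $A$, and $\mathcal R$ itself. It keeps a dissociated list, initially empty. At history $\pi$, it does the following.

1. It scans, in a fixed order, the heavy vectors of $g_{i,\pi}$, $g_{i,\pi0}$, and $g_{i,\pi1}$ for all masked users $i$. It appends and queries each vector that keeps the list dissociated. It aborts if the length reaches $t$.
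2. It takes the first secret $\hat\theta$ that agrees with all answers so far.
3. It moves to $\pi'\in\{\pi0,\pi1\}$ with probability $P_{\hat\theta}(\pi')/P_{\hat\theta}(\pi)$. It aborts with the remaining probability, or if the denominator is zero.

The list is determined by the seed, $A$, $\mathcal R$, and the history. Call a complete history *good* if:

- (i) the list stays shorter than $t$;
- (ii) $\mathcal R$ is accurate for all statistics scanned along the history;
- (iii) $\Phi_i(\pi,\theta)\ge d^{-3}$ for every masked user $i$ and every prefix $\pi$.

*Histories that are not good have small mass.* Suppose first that the transcript is generated from null databases. It is then independent of $A$, so (i) fails with probability at most $2^{-tn/8}$ by Claim 1. By (10), convexity, and data processing for this event, the actual failure probability is at most
$$\frac{K^2\rho_{\rm tot}+\ln2}{(tn/8)\ln2}\le\frac18 .$$

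The list $\mathcal R$ is independent of $A$ and the actual transcript. By Hoeffding's inequality and a union bound, (ii) fails with probability at most $2^{n/8}\cdot2e^{-d/2}=o(1)$.

For (iii), fix $i$ and consider the minimal histories with $\Phi_i<d^{-3}$. Each has $P_\theta$-mass at most $d^{-3}$ times its probability when user $i$ is given the null database. None is a prefix of another, so their total mass is at most $d^{-3}$. Summing over $i$ gives $o(1)$.

*Good histories are reproduced.* Split a good history into at most $t$ blocks of steps in which the list, and hence $\hat\theta$, is constant. The algorithm's probability of traversing a block from $\pi$ to $\pi'$ telescopes to $P_{\hat\theta}(\pi')/P_{\hat\theta}(\pi)$.

Step 1 looks one bit ahead, so Claim 2 applies at every history in the block, including both endpoints. With (iii), it gives
$$\big|\Phi_i(\cdot,\hat\theta)/\Phi_i(\cdot,\theta)-1\big|\le41d^{-4}$$
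at these histories. There are at most $2Ut=o(d^4)$ such factors over all endpoints. The algorithm therefore outputs each good history $\pi$ with probability $(1-o(1))P_\theta(\pi)$.

Now sum over the good histories in $\mathcal E$, and average over the seed, $A$, $\mathcal R$, and $\theta$. The resulting probability is at least $\Pr((\theta,\Pi)\in\mathcal E)-1/8-o(1)$. ∎

### E. Proof of Theorem 1

Use the loss (3), with $\Gamma$ from Lemma 2 and $\mu,L,\xi_2$ from Lemma 3. Suppose that $K^2\rho_{\rm tot}<\min\{U/2,\,tn/100\}$. More than half of the users then have $K^2\rho_i\le1$. Choose the key users and the masked users among them.

By Lemma 3, with probability at least $1/2-o(1)$, the eight largest entries in each layer of the output include the whole path. This event depends only on $\theta$ and the transcript. By Lemma 4, a query algorithm achieves it with probability at least $1/4-o(1)$. This contradicts Lemma 2, and the theorem follows from (1). ∎

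### F. Proof of Theorem 2

Each user's average has sensitivity at most $2/K$, so one round costs it $2d/(K^2U)$. Summing over rounds and users gives the leakage bound.

By Assumption 2, every training sample has $w^*\in\mathcal C_\omega$. Let $F(w)$ be the average of $\operatorname{dist}(w,\mathcal C_\omega)$ over the training samples. We first show that
$$F(w)\ge\|w-w^*\|/\sqrt{\xi_2}.\tag{11}$$

Put $v=w-w^*$. For $s>0$, strong convexity gives a point $w^{(s)}$ with $\nabla f(w^{(s)})=sv$, and $w^{(s)}\to w^*$ as $s\to0$. Let $p_\omega$ be the projection of $w$ onto $\mathcal C_\omega$. Convexity of the sample loss gives $\langle\nabla l(w^{(s)},\omega),p_\omega-w^{(s)}\rangle\le0$. Hence, by Assumption 2,
$$\langle\nabla l(w^{(s)},\omega),w-w^{(s)}\rangle\le\sqrt{\xi_2}\,s\|v\|\operatorname{dist}(w,\mathcal C_\omega).$$
Average over the samples, divide by $s$, and let $s\to0$. This gives $\|v\|^2\le\sqrt{\xi_2}\|v\|F(w)$, which is (11).

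The average of the vectors $u(w_k,\omega)$ is a subgradient of $F$ with norm at most $1$. Since $F(w^*)=0$, its inner product with $w_k-w^*$ is at least $F(w_k)$.

The averaged noise has law $\mathcal N(0,I/d)$. By Gaussian tail bounds, the following hold in all rounds, except with probability at most $T(e^{-d/8}+e^{-d/(32\xi_2)}+2Ude^{-d/2})\le4TUd\,e^{-d/(32\xi_2)}$.

- The averaged noise has norm at most $3/2$.
- Its component along $w_k-w^*$ is at least $-1/(4\sqrt{\xi_2})$.
- No entry is truncated.

Rounding adds an error of norm at most $1/(4\sqrt{\xi_2})$. On this event, with $\Delta_k=\|w_k-w^*\|$, we have $\|g_k\|\le3$ and $\langle g_k,w_k-w^*\rangle\ge\Delta_k/(2\sqrt{\xi_2})$. Therefore
$$\Delta_{k+1}^2\le\Delta_k^2-\frac{D_k\Delta_k}{18\xi_2}+\frac{D_k^2}{36\xi_2}.$$

The right side is convex in $\Delta_k$, and it is at most $D_{k+1}^2$ at both $\Delta_k=0$ and $\Delta_k=D_k$. Assumptions 1 and 3 give $\Delta_0\le D_0$, so $\Delta_T\le D_T$ by induction. Finally,
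$$f(w_T)-f(w^*)\le LD_T^2/2\le2\kappa e^{-T/(36\xi_2)}\le\eta .\qquad∎$$
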